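# ONE CONVEX NON-CONVEX MODEL FOR EVERY NUMBER OF PHASES: THE SHARP FACTOR TWO UNDER GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage segmentation minimizes one convex energy and then thresholds the minimizer into any number of phases. We determine its worst-case statistical cost for large images with intensities in $[0,1]$ and white Gaussian noise of known variance. We construct a sequence of translation-invariant, finite-stencil convex non-convex models that depends only on the noise level. For every stationary image law, every number of phases and all thresholds that are not atoms of the law, the limiting misclassification rate is at most twice the Bayes error. A corresponding bound holds for each individual image. The factor two is optimal: with fixed thresholds and sufficiently many phases, no variational model with quadratic fidelity can guarantee less, even if it is non-convex and designed for the image law. The construction is existential and uses very large stencils.

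**Key words.** Multiphase segmentation, smoothing and thresholding, convex non-convex models, Bayes error, posterior sampling.

## 1. Introduction

Multiphase segmentation assigns each pixel of a noisy image to one of $K$ classes. Energies of Mumford–Shah type describe this task well, but they are non-convex, and their $K$-phase versions must be minimized again whenever $K$ changes. Cai, Chan and Zeng [4] avoid both difficulties by minimizing one convex energy and thresholding the result. Chan, Lanza, Morigi and Sgallari [5] observed that the total variation in that energy reduces contrast and rounds corners. They replaced it with a non-convex gradient penalty that leaves the total energy convex, following the convex non-convex (CNC) strategy [1, 16].

Such a first stage is convex, local and translation invariant, and it knows neither $K$ nor the thresholds. We ask how much accuracy these restrictions must cost.

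Let $\Omega$ be a periodic $d_1\times d_2$ lattice with $n$ pixels, and put $Q_q=\{0,\dots,q-1\}^2$ and $W_r=\{-r,\dots,r\}^2$. We observe $b=x+\sigma g$, where $x\in[0,1]^\Omega$, the $g_i$ are independent standard normal variables, and $\sigma>0$ is fixed throughout. We consider the energies

$$\mathcal J(u)=\frac12\|u-b\|_2^2+\sum_{i\in\Omega}\phi(u_{i+Q_q}).\tag{1.1}$$

We call (1.1) a *local CNC model* if

$$f(v):=\frac1{2q^2}\|v\|_2^2+\phi(v),\qquad v\in\mathbb R^{Q_q},\tag{1.2}$$

is smooth and strongly convex, with bounded Hessian. This is the termwise convexity test of [5, Lemma 3.1], with $q^2$ pixels in place of three. It gives a unique minimizer $u^*$.

Thresholds $s=(s_1<\dots<s_{K-1})$ define the label $\kappa_s(t)=1+\#\{k:s_k<t\}$. The correct label of pixel $i$ is $\kappa_s(x_i)$. Our benchmark is

$$\mathcal E_r(x,s)=\inf_R\frac1n\sum_{i\in\Omega}\mathbb P\big(R(b_{i+W_r})\ne\kappa_s(x_i)\big),\tag{1.3}$$

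where $R$ ranges over all Borel rules. This includes every convolutional network with receptive field $W_r$, even one trained for these thresholds on the clean image itself. Let $\mathcal A_\varepsilon(x,s)$ be the fraction of pixels for which $x_i$ lies within $\varepsilon$ of a threshold.

Our contributions are the following.

- For all $r$ and $\varepsilon$ there is one local CNC model such that, on every sufficiently large image and with high probability, $\kappa_s(u^*)$ mislabels at most a fraction
$$2\mathcal E_r(x,s)+2\mathcal A_\varepsilon(x,s)+\varepsilon$$
of the pixels, simultaneously for all $K$ and $s$. The minimizer also reproduces the patch statistics of $x$ up to $\varepsilon$ (Theorem 5.2).
- One sequence of such models therefore has limiting error at most twice the Bayes error, for every stationary law and all thresholds that are not atoms (Corollary 5.3).
- A second sequence attains the minimum mean squared error for every stationary law, and the Bayes error when there are only two grey levels (Theorem 5.5).
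- As a bound for all $K$, the factor two cannot be lowered by any variational first stage with quadratic fidelity followed by fixed thresholds (Theorem 6.2).

Thus, in the worst case, the whole loss comes from thresholding the minimizer of a penalized least-squares problem. Convexity, locality, and ignorance of $K$ and of the image law add nothing to it.

These results concern the class (1.1). They make no claim about the particular gradient penalty of [5], and we give no useful bound on $q$.

### 1.1. Related work

Thresholding the total variation minimizer yields a partial minimizer of the two-phase Chan–Vese energy [3]. That result compares energies and does not bound the misclassification rate. The posterior mean is a proximal map [11] of a weakly convex regularizer [19], and general proximal maps are characterized in [12]. This regularizer depends on the prior and in general couples all pixels. Learned local CNC regularizers perform well in experiments [10]. On the other hand, standard variational estimates distort the statistics of their own prior [17].

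The benchmark (1.3) comes from compound decision theory [20] and universal denoising [21, 22], where estimators are not required to minimize a convex energy. The factor two for a posterior sample is that of Cover and Hart [6]. Closest in spirit is Donoho's Kolmogorov sampler [8], which obtains this factor without knowing the prior by minimizing an uncomputable complexity. Our upper bound shows that a deterministic, strongly convex, finite-stencil energy can act as such a sampler. Our lower bound shows that the factor is forced on every monotone first stage.

We use maximum likelihood for mixtures [14] and the Gumbel-max device of perturb-and-MAP [18]. Section 3 draws on elimination of randomization [9], markers [13] and min-wise hashing [2]. The difficulty there is to carry out these operations without losing convexity.

Section 2 builds random convex potentials on one tile, and Section 3 removes the randomness and the tiling. Section 4 converts the result into a model (1.1). The upper and lower bounds are proved in Sections 5 and 6, and Section 7 concludes.

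## 2. Design of the tile potentials

On any Euclidean space, let $\mathcal H$ be the set of 1-Lipschitz functions with values in $[0,1]$. The distance

$$\mathsf d(\mu,\nu)=\sup_{H\in\mathcal H}\Big|\int H\,d\mu-\int H\,d\nu\Big|$$

metrizes weak convergence of probability measures. We also apply it to random vectors, meaning their laws.

If $\Phi$ depends on $b$ only through a finite set $A$ of pixels, the Cauchy–Schwarz inequality for the likelihood ratio gives

$$\mathbb E_x|\Phi|\le e^{|A|/(2\sigma^2)}(\mathbb E_0\Phi^2)^{1/2},\qquad x\in[0,1]^A,\tag{2.1}$$

where the subscript indicates the clean image. Approximations at $x=0$ therefore hold uniformly in $x$.

Let $\gamma_\sigma$ be the noise density on the *block* $Q_\ell$. For a probability measure $\pi$ on $[0,1]^{Q_\ell}$, set

$$p_\pi=\pi*\gamma_\sigma,\qquad \pi(da\mid y)=\gamma_\sigma(y-a)\,\pi(da)/p_\pi(y).$$

Given two such measures, draw $X\sim\pi$, put $Y=X+\sigma g$, and draw $X'\sim\pi'(\cdot\mid Y)$. Let $\Gamma(\pi,\pi')$ be the law of $(X,X')$. Let $\bar\Gamma(\pi,\pi')$ be the corresponding law when $X'$ is replaced by the mean of $\pi'(\cdot\mid Y)$. When $\pi'=\pi$,

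$$(X',Y)\ \text{ has the same law as }\ (X,Y).\tag{2.2}$$

If $\ell$ divides $m$, the *tile* $Q_m$ consists of $J=(m/\ell)^2$ blocks. Write $x^1,\dots,x^J$ for the blocks of $x\in[0,1]^{Q_m}$, and $\pi_x$ for their empirical measure. A *tile potential* is a smooth convex function on $\mathbb R^{Q_m}$ with bounded Hessian and with gradient in $[0,1]^{Q_m}$.

**LEMMA 2.1.** *For all $\ell\ge1$ and $\delta>0$ there are a multiple $m$ of $\ell$ and tile potentials $\psi_1,\dots,\psi_P,\bar\psi$ such that, for every $x\in[0,1]^{Q_m}$,*

$$\mathsf d\big((x^j,\nabla\psi_\omega(b)^j),\ \Gamma(\pi_x,\pi_x)\big)\le\delta,\qquad
\mathsf d\big((x^j,\nabla\bar\psi(b)^j),\ \bar\Gamma(\pi_x,\pi_x)\big)\le\delta.$$

*Here $j\in\{1,\dots,J\}$ and $\omega\in\{1,\dots,P\}$ are uniform, and $j,\omega,b$ are independent.*

The proof is in the Appendix. It expresses both estimation of the prior and sampling from the posterior as maxima of affine functions of $b$, so that one convex function performs both tasks.

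## 3. Convexity analysis

In this section images are defined on $\mathbb Z^2$. For an offset $o\in(\mathbb Z/m\mathbb Z)^2$, let $U^{o,\omega}(b)$ be obtained by applying $\nabla\psi_\omega$ on each tile $j+Q_m$ with $j\equiv o\pmod m$. We need a deterministic, translation-invariant substitute for this map with random $(o,\omega)$. Averaging over $(o,\omega)$ would blend the grey levels. Instead we read $(o,\omega)$ from the noise at rare pixels.

**DEFINITION 3.1.** *A* local potential *is a pair of smooth functions $F:\mathbb R^{W_M}\to\mathbb R$ and $\vartheta:\mathbb R\to\mathbb R$ such that $\nabla F$, $\nabla^2F$ and $\vartheta''$ are bounded and, for some $\eta>0$,*

$$\vartheta''\ge\eta,\qquad \nabla^2F(v)+\frac1{|W_M|}\operatorname{diag}\big(\vartheta''(v_i)-\eta\big)\succeq0\quad\text{for all }v.\tag{3.1}$$

*Its* gradient map *is*

$$\mathcal D_i(b)=\vartheta'(b_i)+\sum_j\frac{\partial}{\partial b_i}F(b_{j+W_M}).\tag{3.2}$$

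**LEMMA 3.2.** *Given tile potentials $\psi_1,\dots,\psi_P$, an integer $r\ge0$ and $\delta>0$, there is a local potential with $M\ge m$ such that*

$$\mathsf d\big(\mathcal D(b)_{W_r},\ U^{o,\omega}(b)_{W_r}\big)\le\delta\qquad\text{for all }x\in[0,1]^{\mathbb Z^2},$$

*where $(o,\omega)$ is uniform and independent of $b$.*

*Proof. Step 1: selection of tiles.* Fix an integer $t\ge2$ such that

$$\mathbb P\big(\max_{i\in W_r}|b_i|>t-1\big)\le\delta/5\qquad\text{for all }x.\tag{3.3}$$

Call $i$ a *marker* if $b_i>t$. These events are independent, with probabilities at least $p_0:=\mathbb P(\sigma g_i>t)>0$.

Put $r'=r+m$, and let $M>r'$ and $N$ be integers to be chosen. Divide $[0,1)$ into $m^2P$ equal intervals indexed by the pairs $(o,\omega)$. The interval containing the fractional part of $Nb_i$ defines the *tag* $(o_i,\omega_i)$ of $i$. The relative position within that interval is its *priority*.

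The *leader* of $j$ is the marker of highest priority in $j+W_M$, provided it exists and is unique. Set $\chi_\omega(b_{j+W_M})=1$ if $j$ has a leader $c$ with $\omega_c=\omega$ and $j\equiv c+o_c\pmod m$, and set it to zero otherwise. Only the relative position $c-j$ enters, so $\chi_\omega$ is the same function for every $j$. Define

$$V_i(b)=\sum_{j,\omega}\chi_\omega(b_{j+W_M})\,\frac{\partial}{\partial b_i}\psi_\omega(b_{j+Q_m}).\tag{3.4}$$

For $i\in W_r$ only $j\in W_{r'}$ contribute. Hence $V(b)_{W_r}$ depends only on the pixels of $W_{M+r'}$.

*Step 2: the law of $V$.* Let $b_i'=(\lfloor Nb_i\rfloor+\xi_i)/N$, where the $\xi_i$ are uniform on $[0,1)$ and independent of each other and of $b$. The density of $b_i'$ is the average of that of $b_i$ over intervals of length $1/N$. The total variation distance between their laws is therefore at most $1/(\sigma N)$. Almost surely $b'$ has the same markers as $b$. Its tags and priorities are uniform, mutually independent, and independent of $b$.

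Let $c$ be the marker of $b'$ with highest priority in $W_{M+r'}$, and put $(o,\omega)=(c+o_c,\omega_c)$. If there is no marker, draw $(o,\omega)$ afresh. This pair is uniform and independent of $b$.

If $c\in W_{M-r'}$, then $c$ is the leader of every $j\in W_{r'}$, and so $V(b')=U^{o,\omega}(b')$ on $W_r$. As $M\to\infty$, the number of markers in $W_{M+r'}$ is at least $p_0|W_{M+r'}|/2$ with probability tending to one, uniformly in $x$. Given the markers, $c$ is uniform among them, and only $O(M)$ pixels of $W_{M+r'}$ lie outside $W_{M-r'}$. We may thus fix $M$ so that $c$ exists and lies in $W_{M-r'}$ with probability at least $1-\delta/5$.

The bounded Hessians give $U^{o,\omega}(b')-U^{o,\omega}(b)=O(1/N)$ on $W_r$. Together with the total variation bound, this shows that for large $N$

$$\mathsf d\big(V(b)_{W_r},\ U^{o,\omega}(b)_{W_r}\big)\le2\delta/5\qquad\text{for all }x.\tag{3.5}$$

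*Step 3: smoothing.* Choose a smooth odd function $\zeta$ that vanishes on $[-t,t]$ and increases strictly to infinity on $[t,\infty)$. Each $\chi_\omega(v)$ is a Borel function of $(\zeta(v_i))_{i\in W_M}$. Approximate that Borel function in $L^2$, under the law for $x=0$, by a smooth compactly supported function with values in $[0,1]$. Call the resulting function of $v$ $\tilde\chi_\omega$, and let $\tilde V$ be (3.4) with $\tilde\chi_\omega$ in place of $\chi_\omega$. By (2.1) we can ensure

$$\mathbb E\|(\tilde V-V)_{W_r}\|_2\le\delta/5\qquad\text{for all }x.\tag{3.6}$$

Set $F(v)=\sum_\omega\tilde\chi_\omega(v)\psi_\omega(v_{Q_m})$. This function is smooth and compactly supported, so $\|\nabla^2F\|\le C$ for some $C$.

*Step 4: convexity.* Fix $v$, and let $I=\{i:|v_i|\le t\}$ and $O=W_M\setminus I$. All derivatives of $\zeta$ vanish on $[-t,t]$. The $I\times I$ block of $\nabla^2F(v)$ therefore equals that of $\sum_\omega\tilde\chi_\omega\nabla^2\psi_\omega$, which is positive semidefinite. For every vector $z$ and every $\eta>0$,

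$$z^T\nabla^2F(v)z\ge-2C\|z_I\|_2\|z_O\|_2-C\|z_O\|_2^2\ge-\frac{\eta\|z_I\|_2^2+\Lambda\|z_O\|_2^2}{|W_M|},$$

where $\Lambda=|W_M|(C+C^2|W_M|/\eta)$.

Take a smooth $\theta$ that vanishes on $[1-t,t-1]$, with $0\le\theta''\le1$ and $\theta''(y)=1$ for $|y|\ge t$. Then $\vartheta(y)=\eta y^2+\Lambda\theta(y)$ satisfies (3.1). Moreover,

$$\mathcal D_i(b)=\tilde V_i(b)+2\eta b_i\qquad\text{whenever }|b_i|\le t-1.$$

Choose $\eta$ with $2\eta t|W_r|^{1/2}\le\delta/5$. The claim follows from (3.3), (3.5) and (3.6). $\square$

At the rare pixels with $|b_i|>t-1$, the output may be very large. Each of them costs at most one wrong label.

## 4. From local potentials to the CNC model

The Legendre transform of a finite-range potential need not have finite range. We therefore take the transform on a large square and average over its translates.

**PROPOSITION 4.1.** *For every local potential there is a constant $C$ with the following property. For each $q>4M$ there is a local CNC model with stencil $Q_q$ such that*

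$$\frac1n\|u^*-\mathcal D(b)\|_2^2\le\frac Cq\qquad\text{for all }d_1,d_2\ge2q\text{ and all }b\in\mathbb R^\Omega.$$

*Proof.* For $v\in\mathbb R^{Q_q}$ put

$$\Psi(v)=\sum_{i\in Q_q}\vartheta(v_i)+\sum_{j:\ j+W_M\subset Q_q}F(v_{j+W_M}).$$

Each pixel belongs to at most $|W_M|$ windows. Thus (3.1) gives $\eta I\preceq\nabla^2\Psi\preceq LI$, with $L$ independent of $q$. The Legendre transform $\Psi^*$ is smooth, satisfies $\nabla\Psi^*=(\nabla\Psi)^{-1}$, and has Hessian between $L^{-1}I$ and $\eta^{-1}I$. Define

$$\phi(v)=q^{-2}\big(\Psi^*(v)-\tfrac12\|v\|_2^2\big).$$

Then $f=q^{-2}\Psi^*$ in (1.2), so this is a local CNC model. Its energy

$$\mathcal J(u)=q^{-2}\sum_i\Psi^*(u_{i+Q_q})-\langle b,u\rangle+\tfrac12\|b\|_2^2$$

is $L^{-1}$-strongly convex.

Let $w=\mathcal D(b)$. The vector $w_{i+Q_q}-\nabla\Psi(b_{i+Q_q})$ vanishes except at the pixels in the outer $2M$ layers of the square. There are at most $8Mq$ of these, and each entry is bounded by $|W_M|\sup\|\nabla F\|_2$. Hence

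$$e^i:=\nabla\Psi^*(w_{i+Q_q})-b_{i+Q_q}\quad\text{satisfies}\quad\|e^i\|_2^2\le C_1q,$$

with $C_1$ independent of $q$ and $b$. Each entry of $\nabla\mathcal J(w)$ is the average of the corresponding entries of the $q^2$ vectors $e^i$ covering that pixel. Therefore

$$\|\nabla\mathcal J(w)\|_2^2\le q^{-2}\sum_i\|e^i\|_2^2\le nC_1/q.$$

Strong convexity gives $\|u^*-w\|_2\le L\|\nabla\mathcal J(w)\|_2$. $\square$

The condition number of $\mathcal J$ is at most $L/\eta$. Gradient descent thus converges linearly at a rate independent of the image size.

## 5. Error analysis

### 5.1. The minimizer as a posterior sample

For an image $u$, let $\hat\Gamma(u)$ be the empirical measure of the $n$ pairs $(x_{i+W_r},u_{i+W_r})$.

**PROPOSITION 5.1.** *For all $r\ge0$ and $0<\delta<1$ there are a local CNC model and $c>0$ with the following property. For all $d_1,d_2\ge2q$ and $x\in[0,1]^\Omega$ there is a random triple of patches $(Z,B,Z')$ such that:*

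1. *both $(Z,B)$ and $(Z',B)$ have the law of $(x_{i+W_r},b_{i+W_r})$, with $i$ uniform on $\Omega$;*
2. *with probability at least $1-e^{-cn}\ge1-\delta$, the measure $\hat\Gamma(u^*)$ is within $\mathsf d$-distance $\delta$ of the law $\Gamma^*$ of $(Z,Z')$.*

*Proof.* Put $\delta'=\delta/15$ and take $\ell>4r/\delta'$. Apply Lemmas 2.1 and 3.2 with accuracy $\delta'$. Then apply Proposition 4.1 with a large $q>4M+r$. The square $W_{2M+r}$ embeds in $\Omega$, so Lemma 3.2 applies around every pixel.

Choose a uniformly random translate of $Q_m$ in $\Omega$, and let $\pi$ be the empirical measure of the blocks of $x$ in it. Draw $(X,Y,X')$ as in Section 2 with $\pi'=\pi$. Unconditionally, $X$ is the restriction of $x$ to a uniformly random translate of $Q_\ell$. Choose $k$ independently and uniformly among the positions with $k+W_r\subset Q_\ell$, and let $(Z,B,Z')$ be the restriction of $(X,Y,X')$ to $k+W_r$. Statement 1 follows from (2.2).

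Fix $H\in\mathcal H$. We claim that

$$\Big|\mathbb E\int H\,d\hat\Gamma(\mathcal D(b))-\int H\,d\Gamma^*\Big|\le3\delta'.\tag{5.1}$$

Replacing $\mathcal D$ by $U^{o,\omega}$ around each pixel costs $\delta'$. For a uniform pixel and a uniform offset, the tile containing the pixel, its block in that tile, and its position $k$ in that block are independent and uniform. Conditioning on $k+W_r\subset Q_\ell$ costs at most $4r/\ell\le\delta'$. Lemma 2.1, applied for each tile and each such $k$, costs a further $\delta'$. This proves (5.1).

Changing one entry of $b$ changes $\int H\,d\hat\Gamma(\mathcal D(b))$ by at most $|W_{2M+r}|/n$. By the bounded differences inequality [15], this integral deviates from its mean by more than $\delta'$ with probability at most $2e^{-2cn}$, where $c=\delta'^2/|W_{2M+r}|^2$.

The measure $\Gamma^*$ is supported on the unit cube $\mathcal C$ of pairs of patches. Choose finitely many $H_1,H_2,\ldots\in\mathcal H$ that form a uniform $\delta'$-net of $\mathcal H$ on $\mathcal C$, and put $H_0=\min\{1,\operatorname{dist}(\cdot,\mathcal C)\}$. Since $n\ge4q^2$, for large $q$ the following event has probability at least $1-e^{-cn}\ge1-\delta$: the integrals of each of these functions under $\hat\Gamma(\mathcal D(b))$ and $\Gamma^*$ differ by at most $4\delta'$.

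Every $H\in\mathcal H$ satisfies $|H-H_j|\le\delta'+2H_0$ for some $j$, and $\int H_0\,d\Gamma^*=0$. On this event, therefore, $\mathsf d(\hat\Gamma(\mathcal D(b)),\Gamma^*)\le14\delta'$. Finally, Proposition 4.1 gives

$$\mathsf d\big(\hat\Gamma(u^*),\hat\Gamma(\mathcal D(b))\big)\le(|W_r|C/q)^{1/2}\le\delta'$$

for large $q$. $\square$

### 5.2. All numbers of phases at once

**THEOREM 5.2.** *For all $r\ge0$ and $0<\varepsilon<1$ there are a local CNC model and $c>0$, depending only on $\sigma,r,\varepsilon$, with the following property. Let $d_1,d_2\ge2q$ and $x\in[0,1]^\Omega$. With probability at least $1-e^{-cn}\ge1-\varepsilon$,*

$$\frac1n\#\{i:\kappa_s(u_i^*)\ne\kappa_s(x_i)\}\le2\mathcal E_r(x,s)+2\mathcal A_\varepsilon(x,s)+\varepsilon\tag{5.2}$$

*for all $K\ge2$ and all thresholds $s$ simultaneously. On the same event, the empirical measures of the $W_r$-patches of $u^*$ and of $x$ are within $\mathsf d$-distance $\varepsilon$.*

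*Proof.* Apply Proposition 5.1 with $\delta=\varepsilon^2$, and work on the event in its second statement. The law of $Z'$ is the empirical patch measure of $x$, which gives the last assertion.

Given $s$, let $\mathcal B=\{(z,z'):\kappa_s(z_0)\ne\kappa_s(z_0')\}$, where the subscript $0$ denotes the central pixel. Put $H=(1-\operatorname{dist}(\cdot,\mathcal B)/\varepsilon)_+$. Then $\varepsilon H\in\mathcal H$ and $H=1$ on $\mathcal B$. Outside $\mathcal B$, the function $H$ vanishes unless $z_0$ or $z_0'$ is within $\varepsilon$ of a threshold. The left side of (5.2) is thus at most

$$\mathbb EH(Z,Z')+\varepsilon\le\mathbb P\big(\kappa_s(Z_0)\ne\kappa_s(Z_0')\big)+2\mathcal A_\varepsilon(x,s)+\varepsilon.$$

For any rule $R$, the last probability is at most

$$\mathbb P\big(R(B)\ne\kappa_s(Z_0)\big)+\mathbb P\big(R(B)\ne\kappa_s(Z_0')\big).$$

Each term equals the error of $R$ in (1.3). Taking the infimum proves (5.2). $\square$

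Because (5.2) is simultaneous, the thresholds may be chosen after seeing $u^*$, by hand or by K-means as in [4, 5].

Now let $X$ be a stationary random field on $\mathbb Z^2$ with values in $[0,1]$, and let $Y=X+\sigma g$ with independent noise. Its Bayes error is

$$\mathcal E^*(s)=\inf_R\mathbb P\big(R(Y)\ne\kappa_s(X_0)\big),$$

where $R$ may use the entire field $Y$. A model is applied to the restriction of $Y$ to a rectangle, with periodic boundary conditions.

**COROLLARY 5.3.** *There is a sequence of local CNC models, depending only on $\sigma$, with the following property. Apply the $k$-th model on any rectangle with sides at least $2q_k$. For every stationary $X$ with values in $[0,1]$, every $K$, and all thresholds that are not atoms of $X_0$,*

$$\limsup_{k\to\infty}\frac1n\sum_i\mathbb P\big(\kappa_s(u_i^*)\ne\kappa_s(X_i)\big)\le2\mathcal E^*(s).$$

*Proof.* Use Theorem 5.2 with $r=k$ and $\varepsilon=1/k$, conditionally on $X$. Note that $q_k>k$. Since the thresholds are not atoms, $\mathbb E\mathcal A_{1/k}(X,s)\to0$.

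Every fixed finite-window rule $R$ eventually competes in (1.3), and the fraction of its windows that cross the boundary tends to zero. Hence $\limsup\mathbb E\mathcal E_k(X,s)\le\mathbb P(R(Y)\ne\kappa_s(X_0))$. By martingale convergence of the posterior label probabilities, the infimum over such rules is $\mathcal E^*(s)$. $\square$

**REMARK 5.4.** Non-convexity of the regularizer is needed to keep the grey scale. Let the $X_i$ be independent and uniform on $\{0,1\}$, and take $s=(a,1-a)$. With a convex regularizer, $u_i^*$ is a nondecreasing 1-Lipschitz function of $b_i$. The values of $b_i$ that produce labels 1 and 3 are then at least $1-2a$ apart, so the error is at least $1/2-a/\sigma$. For $\sigma\le1/2$ and small $a$, this exceeds $2\mathcal E^*(s)=2\mathbb P(\sigma g_0>1/2)$.

Conversely, replacing $f(v)$ by $hf(v/h)$ makes $\phi$ convex for small $h>0$ and changes the minimizer to $hu^*$. The same labels can then be recovered with the rescaled thresholds $hs$.

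### 5.3. Denoising and two grey levels

**THEOREM 5.5.** *There is a second sequence of local CNC models, depending only on $\sigma$ and applied as in Corollary 5.3, such that for every stationary $X$ with values in $[0,1]$,*

$$\frac1n\sum_i\mathbb E\big(u_i^*-\mathbb E[X_i\mid Y]\big)^2\longrightarrow0.\tag{5.3}$$

*If $X$ takes only two values, the error of thresholding at their midpoint converges to the Bayes error.*

*Proof.* For the $k$-th model, take $\bar\psi$ from Lemma 2.1 with $\ell=k$ and $\delta=1/k$. Use the local potential $F(v)=m^{-2}\bar\psi(v_{Q_m})$, $\vartheta(y)=y^2/(2k)$, with $M=m$. Choose $q$ in Proposition 4.1 so that $C/q\le1/k$.

Here $\mathcal D(b)=\bar{\mathcal D}(b)+b/k$, where $\bar{\mathcal D}$ averages the outputs of all tiles covering a pixel. By Jensen's inequality, its mean squared error is at most the average error of the tile outputs.

Fix a real-valued rule $R$ with window $W_r$. At a block position whose window lies inside the block, the posterior mean under the tile's empirical measure has squared error at most that of $R$. For each position $j$, the function $\frac13\min\{1,(a_j-a_j')^2\}$ belongs to $\mathcal H$. Lemma 2.1 therefore gives, for every $x$,

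$$\frac1n\mathbb E\|\bar{\mathcal D}(b)-x\|_2^2\le\frac1n\sum_i\mathbb E\big(R(b_{i+W_r})-x_i\big)^2+\frac{4r+3}k.$$

Take $R=\mathbb E[X_0\mid Y_{W_r}]$ and average over $X$. Letting $k\to\infty$ and then $r\to\infty$ yields

$$\limsup\frac1n\mathbb E\|u^*-X\|_2^2\le\mathbb E\big(X_0-\mathbb E[X_0\mid Y]\big)^2.$$

Since $u^*$ is a function of $Y$, orthogonality gives (5.3).

For two values $c_1<c_2$, the excess error of the midpoint rule at pixel $i$ is at most $\frac2{c_2-c_1}\mathbb E|u_i^*-\mathbb E[X_i\mid Y]|$, by the plug-in inequality [7, Theorem 2.2]. Its average over $i$ tends to zero. $\square$

## 6. Optimality of the factor two

A map $u$ is *monotone* if $\langle u(b)-u(\tilde b),b-\tilde b\rangle\ge0$ for all $b,\tilde b$. For any $\lambda>0$ and any regularizer $\mathcal R$, every selection of global minimizers of $\frac\lambda2\|u-b\|_2^2+\mathcal R(u)$ is monotone, as one sees by adding the two minimality inequalities. The lower bound below thus includes exact minimizers of the discrete Mumford–Shah and Potts energies.

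We use an event that can be detected from many weak spikes, although the individual spikes cannot be located. A monotone map that reports the event at other pixels must mislabel almost as many background pixels as there are spikes.

Fix $\alpha>0$. Let $\Theta\in\{0,1\}$ equal 1 with probability $\rho$. If $\Theta=0$, put $T=\emptyset$. If $\Theta=1$, let $T$ contain each of $1,\dots,N$ independently with probability $p$. We observe $N$ *detectors* $y=\alpha\mathbf 1_T+g$ and $N$ *flags* $z=g'$, with independent standard Gaussian vectors $g,g'$.

For a map $(y,z)\mapsto(v,v')\in\mathbb R^N\times\mathbb R^N$ and an interval $I$, put $S=\{i:v_i\notin I\}$ and

$$\mathcal L=|S\triangle T|+\begin{cases}\#\{j:v_j'>0\},&\Theta=0,\\ \#\{j:v_j'<1\},&\Theta=1.\end{cases}$$

**LEMMA 6.1.** *For all $\alpha>0$ and $0<\beta<1/4$ there are $N$, $p,\rho\in(0,1/2)$ and $w>0$ such that:*

1. *some test $\hat\Theta(y)$ satisfies $\mathbb P(\hat\Theta\ne\Theta)\le\beta p\rho$;*
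2. *every monotone Borel map and every interval $I\subset[0,w]$ satisfy $\mathbb E\mathcal L\ge(2-6\beta)Np\rho$.*

The proof is in the Appendix.

**THEOREM 6.2.** *For all $\sigma>0$ and $\varepsilon>0$ there is a stationary field $X$ with finitely many grey levels $c_1<\dots<c_K$ in $[0,1]$ and Bayes error $\mathcal E^*>0$ for identifying the level, with the following property. On every rectangle $\Omega$ with sufficiently long sides, every monotone Borel map $u:\mathbb R^\Omega\to\mathbb R^\Omega$ and all non-random thresholds $s_1<\dots<s_{K-1}$ satisfy*

$$\frac1n\sum_i\mathbb P\big(c_{\kappa_s(u_i(Y_\Omega))}\ne X_i\big)\ge(2-\varepsilon)\mathcal E^*.$$

*In particular, the constant 2 in Corollary 5.3, and in front of $\mathcal E_r$ in (5.2), cannot be lowered.*

*Proof.* Apply Lemma 6.1 with $\alpha=1/\sigma$ and a small $\beta$. Choose $K\ge3+1/(\beta w)$ and levels $0=c_1<\dots<c_{K-1}<1/2$, $c_K=1$.

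For $2\le k\le K-2$, a *cell of type $k$* has $N$ detector pixels, $N$ flag pixels and its own pair $(\Theta,T)$. A detector has value 1 if it belongs to $T$, and $c_k$ otherwise. All flags have value $c_1$ if $\Theta=0$, and $c_{K-1}$ if $\Theta=1$.

As $c_{K-1}\to0$, the joint law of $(\Theta,T)$ and the cell's observations divided by $\sigma$ converges in total variation to the experiment of Lemma 6.1. Fix $c_{K-1}$ so small that the expectation of any loss with values in $[0,2N]$ differs between the two by at most $\beta Np\rho$.

A *period* is a horizontal string consisting of one pixel of value 1 and one cell of each type. Fill $\mathbb Z^2$ with independent, vertically aligned periods, and apply a uniform horizontal shift. This defines a stationary field $X$.

The columns of constant value 1 are the only ones with mean 1, so $Y$ determines the shift almost surely. Given the shift, label every detector of a type $k$ cell by $k$, and label its flags using $\hat\Theta$. The expected number of errors per period is at most

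$$(K-3)(1+2\beta)Np\rho.\tag{6.1}$$

The Bayes error is positive because, given the shift, the cells are independent and the posterior of each flag is nondegenerate.

Now fix $u$ and $s$, and put $\Delta=s_{K-2}-s_1$. The widths $s_k-s_{k-1}$, for $2\le k\le K-2$, sum to $\Delta$. At most $1/w\le\beta(K-3)$ of them exceed $w\Delta$.

Consider a cell inside $\Omega$ of any remaining type $k$. Condition on the shift and on all observations outside the cell. The restriction of $u$ to the cell is still monotone. So is the map defined by

$$v=(u-s_{k-1})/\Delta\ \text{ on detectors},\qquad v'=(u-s_1)/\Delta\ \text{ on flags}.$$

With $I=(0,(s_k-s_{k-1})/\Delta]$, every pixel counted by $\mathcal L$ is mislabelled. By Lemma 6.1, each complete period in $\Omega$ therefore contains at least

$$(1-\beta)(K-3)(2-7\beta)Np\rho\tag{6.2}$$

errors in expectation. Complete periods cover a fraction of $\Omega$ that tends to one as its sides grow. The ratio of (6.2) to (6.1) tends to 2 as $\beta\to0$. $\square$

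## 7. Conclusions

For large bounded images in Gaussian noise of known variance, one local CNC model can serve all numbers of phases. Apart from pixels close to a threshold and an arbitrarily small additive term, its error is at most twice that of the best rule with a prescribed window. No monotone first stage followed by fixed thresholds has a smaller worst-case factor, while two grey levels admit the factor one.

The optimal factor for a fixed number of grey levels larger than two remains open. So does the smallest stencil needed for a given accuracy.

## APPENDIX

### Proof of Lemma 2.1

*A finite family of priors.* The space $\mathcal M$ of probability measures on $[0,1]^{Q_\ell}$ is weakly compact. Put

$$\Delta(\pi,\pi')=\int p_\pi\log(p_\pi/p_{\pi'}).$$

For fixed $y$, both $p_\pi(y)>0$ and $\pi(\cdot\mid y)$ depend continuously on $\pi$. Also $p_\pi(y)\le\sup_a\gamma_\sigma(y-a)$ and $|\log(p_\pi/\gamma_\sigma)(y)|\le C(1+\|y\|_2)$. By dominated convergence, $\Delta$, $\Gamma$ and $\bar\Gamma$ are continuous on $\mathcal M^2$.

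Gaussian convolution is injective, so $\Delta$ vanishes only on the diagonal. Compactness gives $\eta>0$ such that

$$\Delta(\pi,\pi')\le3\eta\quad\Longrightarrow\quad\mathsf d\big(\Gamma(\pi,\pi'),\Gamma(\pi,\pi)\big)\le\delta/4,\tag{A.1}$$

and likewise for $\bar\Gamma$. The open sets $\{\pi:\Delta(\pi,\pi')<\eta\}$, with $\pi'$ finitely supported, cover $\mathcal M$. Choose a finite family $\mathcal P$ of such $\pi'$ whose sets still cover it.

*The potential.* Let the $\xi_a$ be independent standard Gumbel variables, shifted to have mean zero. For finitely many reals $t_a$, we have $\mathbb E\max_a(t_a+\xi_a)=\log\sum_ae^{t_a}$, and the maximum is attained at $a$ with probability proportional to $e^{t_a}$.

Index the $\xi_a$ by the atoms of the measures in $\mathcal P$. For $\pi\in\mathcal P$ define

$$h_\pi(y,\xi)=\max_{a\in\operatorname{supp}\pi}\Big\{\langle y,a\rangle-\tfrac12\|a\|_2^2+\sigma^2\log\pi(\{a\})+\sigma^2\xi_a\Big\}.$$

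The maximizer $a_\pi(y,\xi)$ has law $\pi(\cdot\mid y)$, and

$$\bar h_\pi(y):=\mathbb E_\xi h_\pi(y,\xi)=\sigma^2\log\big(p_\pi(y)/\gamma_\sigma(y)\big).$$

With independent copies $\xi^1,\dots,\xi^J$, put

$$S_\pi=\sum_{j=1}^Jh_\pi(b^j,\xi^j),\qquad\psi_\xi(b)=\max_{\pi\in\mathcal P}S_\pi.$$

This is a maximum of affine functions of $b$ with slopes in $[0,1]^{Q_m}$. If $\hat\pi$ attains the maximum, then $\nabla\psi_\xi(b)^j=a_{\hat\pi}(b^j,\xi^j)$ almost surely.

*Its accuracy.* The variable $S_\pi/(J\sigma^2)$ has mean

$$\int p_{\pi_x}\log(p_{\pi_x}/\gamma_\sigma)-\Delta(\pi_x,\pi)$$

and variance $O(1/J)$, uniformly in $x$. For large $J$, with probability at least $1-\delta/4$, all these variables are within $\eta$ of their means. In that case $\Delta(\pi_x,\hat\pi)\le3\eta$.

For $H\in\mathcal H$ and fixed $\pi$, the average $T_\pi=J^{-1}\sum_jH(x^j,a_\pi(b^j,\xi^j))$ has mean $\int H\,d\Gamma(\pi_x,\pi)$ and variance at most $1/J$. By (A.1),

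$$\Big|\mathbb ET_{\hat\pi}-\int H\,d\Gamma(\pi_x,\pi_x)\Big|\le\frac{|\mathcal P|}{\sqrt J}+\frac\delta2\le\frac{3\delta}4$$

for large $J$, uniformly in $x$ and $H$.

The function $\bar h_\pi$ is convex, and its gradient is the posterior mean. The same argument for $\max_\pi\sum_j\bar h_\pi(b^j)$ gives the same bound with $\bar\Gamma$. Fix a perfect square $J$ for which both bounds hold.

*Smoothing and discretization.* Convolve the potentials in $b$ with a Gaussian of small variance. The results are tile potentials, whose gradients converge almost everywhere to the original gradients as the variance tends to zero.

For a fixed variance, the gradient is continuous in $\xi$, because $\sup_b|\psi_\xi-\psi_{\xi'}|\le C\|\xi-\xi'\|_2$. Replace each Gumbel variable by a representative of its cell in a fine partition into equally likely intervals. This leaves finitely many equally likely potentials $\psi_\omega$.

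By bounded convergence and (2.1), these two changes can be made to alter the gradients by at most $\delta/4$ in expected norm, uniformly in $x$. $\square$

### Proof of Lemma 6.1

*Choice of constants.* Write $\mathbb P_0,\mathbb P_1$ for the laws given $\Theta=0,1$. Under these laws the $y_i$ are independent, with respective distributions

$$\gamma=\mathcal N(0,1),\qquad\mu=(1-p)\gamma+p\,\mathcal N(\alpha,1).$$

Put

$$\Lambda(y)=e^{\alpha y-\alpha^2/2},\qquad L=\log\frac{d\mu}{d\gamma}=\log\big(1+p(\Lambda-1)\big),\qquad D=\int L\,d\mu>0.$$

For $p<1/2$ we have $|L|\le2p|\Lambda-1|$, so $\|L\|_{L^2(\mu)}\le C_\alpha p$. The posterior probability of a spike under $\mathbb P_1$ is $\varpi=p\Lambda/(1-p+p\Lambda)$, which tends to zero pointwise as $p\to0$. Fix $p$ so small that

$$p+C_\alpha\sqrt p\le\beta/4,\qquad\mathbb P_1\big(\varpi(y_i)>\beta\mid i\in T\big)\le\beta.\tag{A.2}$$

Let $\nu$ be $\gamma$ conditioned on a bounded interval where $\Lambda\le\beta/4$. On that interval $L\le-p(1-\beta/4)$. The function $h=d\nu/d\mu-1$ is bounded and has $\mu$-mean zero. Set

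$$\theta=\frac{\beta p}{4(1+2\|h\|_\infty)},\qquad\eta=\min\Big\{\frac{\theta\beta p}{16},\frac D4\Big\},\qquad\rho=e^{-N(D-2\eta)},\qquad k=(1-\beta)pN.$$

Choose $A$, independent of $N$, such that $\nu$ is supported in $[-A,A]$ and $\mathbb P_1(\|y\|_1>AN)\le\beta p/2$. Put $w=1/(4AN)$. We take $N$ large. All estimates below are uniform in the map and in $I$.

*Statement 1.* Let $\hat\Theta=1$ when $\sum_iL(y_i)\ge N(D-\eta)$. By Markov's inequality, this event has $\mathbb P_0$-probability at most $e^{-N(D-\eta)}=\rho e^{-N\eta}$. By the law of large numbers, its $\mathbb P_1$-probability tends to one. The error is thus $o(\rho)$.

*Statement 2, first case.* Suppose that $\mathbb P_1(|S|\le k,\ v_j'\ge1)<\beta p$ for every flag $j$. Since $S$ is a function of $(y,z)$, (A.2) gives

$$\mathbb E_1|S\cap T|\le\beta\,\mathbb E_1|S|+\beta pN.$$

Hence $\mathbb E_1|S\triangle T|\ge(1-2\beta)(\mathbb E_1|S|+pN)$.

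Let $t=\mathbb P_1(|S|\le k)$. Then $\mathbb E_1|S|\ge k(1-t)$, and the flags contribute at least $N(t-\beta p)$ to $\mathbb E_1\mathcal L$. Since $k\le N$,

$$\mathbb E_1\mathcal L\ge(1-2\beta)(k+pN)-\beta pN\ge(2-6\beta)pN.$$

Multiplication by $\rho$ proves the claim in this case.

*Statement 2, second case.* Otherwise there is a flag $j$ for which

$$G=\{|S|\le k,\ v_j'\ge1,\ \|y\|_1\le AN\}\quad\text{satisfies}\quad\mathbb P_1(G)\ge\beta p/2.$$

Let $E=\{S\ne\emptyset\text{ or }v_j'>0\}\subset\mathbb R^{2N}$. When $\Theta=0$, we have $\mathcal L\ge1$ on $E$. We shall show that $\mathbb P_0(E)$ is much larger than $N\rho$.

Draw $(y,z)$ from $\mathbb P_1(\cdot\mid G)$. Independently for each $i\notin S$, replace $y_i$ with probability $\theta$ by a draw from $\nu$. Add 1 to $z_j$. Denote the result by $(\tilde y,\tilde z)$, its law by $\mathbb Q$, and its image under the map by $(\tilde v,\tilde v')$.

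We claim that $\mathbb Q(E)=1$. If $(\tilde y,\tilde z)\notin E$, then $\tilde v_j'\le0$, and both $v_i$ and $\tilde v_i$ lie in $I$ at every changed detector. Monotonicity would give the contradiction

$$0\le\langle\tilde v-v,\tilde y-y\rangle+\tilde v_j'-v_j'\le w\|\tilde y-y\|_1-1\le2wAN-1<0.$$

Jensen's inequality now yields

$$-\log\mathbb P_0(E)\le\operatorname{KL}(\mathbb Q\,\|\,\mathbb P_0).\tag{A.3}$$

Consider the same procedure without conditioning on $G$ and without protecting $S$. It produces the law

$$\mathbb Q'=\big((1-\theta)\mu+\theta\nu\big)^{\otimes N}\otimes\mathcal N(e_j,\mathrm{Id}).$$

On $G$, it leaves $S$ untouched with conditional probability at least $(1-\theta)^k$. Therefore $\mathbb Q'\ge\mathbb P_1(G)(1-\theta)^k\mathbb Q$. The log-density of $(1-\theta)\mu+\theta\nu$ relative to $\gamma$ is $L+\log(1+\theta h)\le L+\theta h$. Since $\mathbb E\tilde z_j=O(1)$ and $-\log(1-\theta)\le\theta+\theta^2$,

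$$\operatorname{KL}(\mathbb Q\,\|\,\mathbb P_0)\le k(\theta+\theta^2)+\mathbb E\sum_i(L+\theta h)(\tilde y_i)+O(1).\tag{A.4}$$

The probability of $G$ is bounded below. By Cauchy–Schwarz, conditioning on $G$ changes the expected sums of $L(y_i)$, $h(y_i)$ and $L(y_i)^2$ by $O(\sqrt N)$. Before replacement, the expected sum in (A.4) is thus $ND+o(N)$.

Replacement adds at most $2\theta^2\|h\|_\infty N$ through the term $\theta h$. Through the term $L$ it adds

$$\theta\,\mathbb E_1\Big[(N-|S|)\int L\,d\nu-\sum_iL(y_i)+\sum_{i\in S}L(y_i)\ \Big|\ G\Big].$$

On $G$ we have $N-|S|\ge(1-p)N$ and $\sum_{i\in S}L(y_i)\le(pN\sum_iL(y_i)^2)^{1/2}$. As $D>0$, this contribution is at most

$$\theta pN\big[-(1-p)(1-\beta/4)+C_\alpha\sqrt p\,\big]+o(N).$$

Substituting in (A.4) and using (A.2), we obtain

$$\frac1N\operatorname{KL}(\mathbb Q\,\|\,\mathbb P_0)\le D-\frac{\theta\beta p}2+\theta^2(1+2\|h\|_\infty)+o(1)\le D-4\eta+o(1).$$

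For large $N$, (A.3) gives $\mathbb P_0(E)\ge e^{-N(D-3\eta)}=\rho e^{N\eta}$. Consequently

$$\mathbb E\mathcal L\ge(1-\rho)\rho e^{N\eta}\ge2Np\rho,$$

which proves statement 2. $\square$
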